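\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\SO}{\operatorname{SO}(3)}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\trs}[1]{\mathrm{tr}[#1]}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\Large\bf Almost Global Convergence of the Complementary Observer on $\SO$\\
with Time-Varying Reference Directions: The Dominant Weight Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
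This paper determines when the explicit complementary filter, with its original gyro bias integrator, can be tuned to converge almost globally for time-varying reference directions.
The measurements are noise-free, the bias is constant, the angular velocity is bounded, and the references are uniformly non-collinear and change at a bounded rate.
Earlier results in this setting are local, or they modify the observer.
We show that if one measurement weight exceeds the sum of the others and the attitude gain is large enough, then the errors converge exponentially from almost every initial estimate.
The gain does not depend on the bias or on the initial error.
The condition on the weights is also necessary: if it fails, then for every pair of gains there is an admissible motion, with arbitrarily small speeds, for which the observer has an exponentially stable solution with an attitude error of $180^\circ$.
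For arbitrary weights, we also enlarge the region of attraction obtained by Gamagedara, Lee and Chang, and lower their gain threshold by a factor of four.
\end{abstract}

\section{Introduction}

Attitude observers that evolve on the special orthogonal group avoid both the singularities of local coordinates and the sign ambiguity of quaternions.
A standard one is the explicit complementary filter of~\cite{Mah08}, which corrects a gyro with weighted direction measurements and estimates its bias with an integrator.
The topology of the group obstructs global asymptotic stability~\cite{Bha00}, so the natural goal is convergence from almost every initial estimate.
This goal is addressed in~\cite{Mah08} for references that are fixed in the inertial frame.

Many references, such as lines of sight to nearby landmarks, are not fixed.
For these, almost global stability is shown in~\cite{Tru12} when the gyro has no bias.
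A bias is included in~\cite{Gri12} by projecting its estimate onto a known bounded set.
This gives semiglobal stability, and a resetting strategy extends the convergence to all initial attitudes.
The work closest to this paper is that of Gamagedara, Lee and Chang~\cite{Gam19}.
They prove that the unmodified filter is locally exponentially stable, with a guaranteed region that covers attitude errors of at most $90^\circ$.
Global results are available for other observers, which are hybrid~\cite{Ber17} or evolve in a Euclidean space~\cite{Cha18}.
Recent designs on $\SO$ for scalar measurements are shown to be locally stable with a bias~\cite{Mel26a}, and almost globally stable without one~\cite{Mel26b}.
To our knowledge, the global behavior of the original filter with both a bias and moving references has not been determined.

This paper shows that the answer depends on the weights.
Under the assumptions of~\cite{Gam19}, the filter converges almost globally for all sufficiently large attitude gains, provided that one weight is larger than all of the others together.
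Otherwise, no pair of gains works for all admissible motions, however small the positive bounds on their rates are.

The difficulty is that moving references feed energy into the error dynamics near the undesired critical points, so that the usual Lyapunov function can increase.
We use that function to construct a density in the sense of Rantzer~\cite{Ran01}.
Lyapunov and density functions were combined for attitude observers in~\cite{Vas11}.
The density excludes every obstacle except one moving saddle, which is treated with an indefinite quadratic form in the manner of Chetaev.
This part is related to the robustness theorem of Angeli and Praly~\cite{Ang11} for small perturbations of systems with isolated equilibria.
Here, however, the references need not stay near constants, and the critical points need not be isolated.
The negative result uses averaging, and its mechanism resembles the locking of a phase-locked loop onto a sideband~\cite{Gar05}.

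In brief, the contribution is an almost global version of the local theorem of~\cite{Gam19} for the same observer, under a stronger gain condition, together with an exact description of the weights for which such a theorem can hold.

\section{Problem Formulation}

\subsection{Mathematical Preliminaries}

We write $|x|$ for the Euclidean norm of a vector, $\|B\|$ for the Frobenius norm of a matrix, and $I$ for an identity matrix.
The hat map is given by $\hat xy=x\times y$, and $\vee$ is its inverse.
For $x,y\in\Re^3$ and $B\in\Re^{3\times3}$,
\begin{equation}\label{eqn:hat}
\begin{gathered}
\trs{\hat xB}=-x\cdot(B-B^T)^\vee,\\
(\hat xB+B^T\hat x)^\vee=(\trs{B}I-B)x,\\
(yx^T-xy^T)^\vee=x\times y.
\end{gathered}
\end{equation}
Each $Q\in\SO$ has a unit quaternion $q=(\eta,v)\in\Re\times\Re^3$, unique up to sign, with
\begin{equation}\label{eqn:quat}
Q=I+2\eta\hat v+2\hat v^2,\qquad \|I-Q\|^2=8|v|^2.
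\end{equation}
The rotation angle of $QP^T$ is denoted by $\dist(Q,P)\in[0,\pi]$.
Null sets in $\SO\times\Re^3$ refer to the product of the Haar and Lebesgue measures.
The proofs are collected in the Appendix.

\subsection{Attitude Observer Design Problem}

The attitude $R\in\SO$ of a rigid body obeys $\dot R=R\hat\Omega$.
The available measurements are
\[
\Omega_z=\Omega+\gamma,\qquad b_i=R^Ts_i(t),\quad i=1,\ldots,n,
\]
where $\gamma\in\Re^3$ is an unknown constant, and the reference directions $s_i(t)$ are known, continuously differentiable unit vectors.
For constant weights $w_i>0$, let
\[
G(t)=\sum_{i=1}^n w_is_i(t)s_i(t)^T,\qquad \sum_{i=1}^n w_i=1.
\]
The normalization loses nothing, since a common factor of the weights can be absorbed in the gains.
The eigenvalues of $G(t)$ are denoted by $0\le\lambda_1\le\lambda_2\le\lambda_3$, and their sum is one.
We use the three assumptions of~\cite[Theorem~1]{Gam19}.

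\begin{assumption}\label{as:1}
The angular velocity is continuous, and $|\Omega(t)|\le B_\Omega$ for $t\ge0$.
\end{assumption}
\begin{assumption}\label{as:2}
For some $c\in(0,\frac12]$, $\lambda_2(t)\ge c$ for $t\ge0$.
\end{assumption}
\begin{assumption}\label{as:3}
For some $d\ge0$, $\|\dot G(t)\|\le d$ for $t\ge0$.
\end{assumption}

No bound on $\gamma$ is assumed.
The problem is to select weights and gains so that $(R,\gamma)$ is recovered from almost every initial estimate, along every motion that satisfies these assumptions.

\section{Attitude Observer on $\SO$}

\subsection{Error Variables}

For estimates $(\bar R,\bar\gamma)\in\SO\times\Re^3$, let $E_R=R-\bar R$, $e_\gamma=\gamma-\bar\gamma$, $z=(\|E_R\|,|e_\gamma|)$, and
\[
e_R=\sum_{i=1}^n w_i\,\bar R^Ts_i\times b_i.
\]
It is convenient to resolve the errors in the inertial frame as
\begin{gather*}
Q=R\bar R^T,\qquad \beta=-Re_\gamma,\\
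\sigma=-Re_R=(QG-GQ^T)^\vee.
\end{gather*}
The attitude error function is
\[
\Psi=\frac12\sum_{i=1}^n w_i|b_i-\bar R^Ts_i|^2=1-\trs{GQ},
\]
and $\partial_t\Psi$ is its time derivative at fixed $Q$.
We also define
\[
F=I-G,\quad f=\lambda_1+\lambda_2,\quad M=\trs{QG}I-QG,
\]
so that $f$ is the smallest eigenvalue of $F$.
Identities of the following type are standard~\cite{Gam19,Ber16}.

\begin{lemma}\label{lem:err}
Let $q=(\eta,v)$ be the quaternion of $Q$, and let $A=\diag(0,2F)\in\Re^{4\times4}$.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item The derivatives of $\Psi$ and $\sigma$ in the direction $\hat xQ$ are $\sigma\cdot x$ and $Mx$.
Also, $|Mx|\le2|x|$ and $\trs{M}=2(1-\Psi)$.
\item $\Psi=q^TAq$ and $|\sigma|=|(A-\Psi I)q|$.
\item Under Assumption~\ref{as:3}, $|\partial_t\Psi|\le2d|v|^2$. Moreover,
\begin{gather*}
2f|v|^2\le\Psi\le2|v|^2,\\
\Psi(2f-\Psi)\le|\sigma|^2\le4|v|^2.
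\end{gather*}
\end{enumerate}
\end{lemma}

\subsection{Attitude and Bias Observer}

With gains $k_R,k_\gamma>0$, the filter of~\cite{Mah08} is
\begin{equation}\label{eqn:obs}
\dot{\bar R}=\bar R(\Omega_z-\bar\gamma-k_Re_R)^\wedge,\qquad
\dot{\bar\gamma}=k_\gamma e_R.
\end{equation}

\begin{lemma}\label{lem:dyn}
With $\omega=R\Omega$, the errors satisfy
\begin{equation}\label{eqn:dyn}
\dot Q=(\beta-k_R\sigma)^\wedge Q,\qquad
\dot\beta=\omega\times\beta-k_\gamma\sigma.
\end{equation}
The flow maps of \eqref{eqn:dyn} are diffeomorphisms of $\SO\times\Re^3$, and the divergence of its vector field is $2k_R(\Psi-1)$.
The function $V=\Psi+|\beta|^2/(2k_\gamma)$ satisfies
\begin{equation}\label{eqn:Vdot}
\dot V=-k_R|\sigma|^2+\partial_t\Psi.
\end{equation}
\end{lemma}

Let $c_1>0$ be a lower bound of $f(t)$, for instance $c_1=c$.
Theorem~1 of~\cite{Gam19} gives exponential convergence when $k_R>2d/c_1^2$ and $V(0)<c_1$.
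We first sharpen this local statement, for arbitrary weights.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and suppose $k_R>d/(2c_1^2)$.
Put $\ell_*=2c_1-d/(k_Rc_1)$, and choose $\ell\in(0,\ell_*)$.
There are $K_0,\alpha>0$ such that every solution with
\begin{equation}\label{eqn:IC}
\Psi(t_0)<\ell,\quad
V(t_0)<\ell+\frac{k_R^2}{2k_\gamma}\frac{\ell(\ell_*-\ell)^2}{2c_1-\ell}
\end{equation}
at some $t_0\ge0$ satisfies $|z(t)|\le K_0|z(t_0)|e^{-\alpha(t-t_0)}$ for all $t\ge t_0$.
\end{theorem}

When $k_R\ge2d/c_1^2$, we may take $\ell=c_1$.
Then \eqref{eqn:IC} holds on the set
\begin{equation}\label{eqn:IC2}
\Psi<c_1,\qquad V<c_1+\frac{k_R^2c_1^2}{8k_\gamma},
\end{equation}
which strictly contains the region of~\cite{Gam19}.

We call the observer \emph{almost globally convergent} along a motion if, for every $\gamma$ and $t_0\ge0$, the initial estimates $(\bar R(t_0),\bar\gamma(t_0))$ for which $z(t)\not\to0$ form a null set.
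The main result is as follows.

\begin{theorem}\label{thm:global}
There is an absolute constant $m$ with the following property.
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and suppose that either
\begin{enumerate}\renewcommand{\labelenumi}{(\alph{enumi})}
\item $\lambda_3(t)-\lambda_2(t)\ge c$ for all $t\ge0$, or
\item $\lambda_3(t)\le(1-c)/2$ for all $t\ge0$.
\end{enumerate}
If the gains satisfy
\begin{equation}\label{eqn:gain}
k_R\ge\frac{d}{c^{m}}\left(1+\frac{k_\gamma+B_\Omega^2}{k_R^2}\right),
\end{equation}
then $z=0$ is uniformly locally exponentially stable, and the observer is almost globally convergent.
The convergent initial estimates form an open set, and the error decays exponentially from each of them.
\end{theorem}

The designer can enforce (a) without knowing the motion.
Call a weight $w_j$ \emph{dominant} if it exceeds the sum of the others, that is, if $w_j>\frac12$.
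In that case $\lambda_3\ge s_j^TGs_j\ge w_j$ and $\lambda_2\le1-w_j$.
Hence Theorem~\ref{thm:global} applies with $c$ replaced by $\min\{c,2w_j-1\}$.
A change of weights preserves Assumption~\ref{as:2} up to the value of $c$.
It also preserves Assumption~\ref{as:3} up to the value of $d$, if the $\dot s_i$ are bounded.

The next theorem shows that no tuning of the gains can replace a dominant weight.

\begin{theorem}\label{thm:lock}
Suppose $w_i\le\frac12$ for all $i$.
Let $k_R,k_\gamma,d,B_\Omega>0$ and $c\in(0,\frac12)$ be arbitrary.
There are smooth periodic $\Omega$ and $s_i$, satisfying Assumptions~\ref{as:1}--\ref{as:3} and $|\dot s_i|\le d$, for which \eqref{eqn:dyn} has an exponentially stable periodic solution with $\dist(Q(t),I)=\pi$ for all $t$.
In particular, the observer fails on a nonempty open set of initial estimates.
\end{theorem}

In this construction the references vibrate with a small amplitude and a high frequency, and the bias error along the periodic solution is large.
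Theorems~\ref{thm:global} and~\ref{thm:lock} immediately give the following characterization.

\begin{corollary}\label{cor:iff}
Fix the weights, $c\in(0,\frac12)$, and $d,B_\Omega>0$.
Gains that make \eqref{eqn:obs} almost globally convergent along every motion satisfying Assumptions~\ref{as:1}--\ref{as:3} exist if and only if one weight is dominant.
In that case, any $k_\gamma>0$ may be used with any sufficiently large $k_R$.
\end{corollary}

For two references, the condition is simply $w_1\ne w_2$.
For fixed references, \eqref{eqn:gain} holds for all gains.
Theorem~\ref{thm:global} then covers every $G$ of rank at least two whose spectrum is not $(0,\frac12,\frac12)$, whereas~\cite{Mah08} assumes distinct eigenvalues.

To summarize, with a dominant weight and a sufficiently large $k_R$:
(i) a single pair of gains serves every bias and almost every initial estimate;
(ii) the projection and the bias bound of~\cite{Gri12} are not needed;
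(iii) the $90^\circ$ limit of~\cite{Gam19} is removed.
We have not evaluated or optimized $m$, so \eqref{eqn:gain} describes how a sufficient gain scales and is not a numerical tuning rule.
We also do not know whether the terms in $k_\gamma$ and $B_\Omega$ are necessary.

\section{Numerical Example}

The following example can be solved in closed form.
It shows that a stronger gain condition than that of~\cite{Gam19} is needed for almost global convergence, even with a dominant weight and a body at rest.

\begin{proposition}\label{prop:ex}
Let $n=2$, $h=w_1-w_2>0$, $\Omega=0$, and $s_i(t)=\exp(k_Rt\hat e_3)e_i$, so that $\|\dot G\|=\sqrt2hk_R$.
If $k_\gamma<2w_1w_2hk_R^2$, then
\[
Q=2s_1s_1^T-I,\qquad\beta=2k_Re_3
\]
is an exponentially stable solution of \eqref{eqn:dyn}.
\end{proposition}

Take $w_1=0.53$, $w_2=0.47$, $k_R=1$, and $k_\gamma=0.02$.
Then $c_1=0.47$ and $d\approx0.085$, so $2d/c_1^2\approx0.77<k_R$ and the theorem of~\cite{Gam19} applies.
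However, $2w_1w_2h\approx0.030>k_\gamma$.
Thus an open set of estimates is attracted to an attitude error of $180^\circ$.

For $h\le\frac13$, the example satisfies Assumption~\ref{as:2} and condition (a) with $c=h$.
It has $k_R=d/(\sqrt2c)$, and $k_\gamma/k_R^2$ may be arbitrarily small.
Therefore, the linear dependence on $d$ in \eqref{eqn:gain} is necessary, and the factor $c^{-m}$ cannot be reduced below $1/(\sqrt2c)$.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:err}}
\begin{proof}
Substituting \eqref{eqn:quat} and using \eqref{eqn:hat} with $\trs{G}=1$,
\[
\Psi=2v^TFv,\qquad\sigma=2(\eta Fv+v\times Fv).
\]
The two terms of $\sigma$ are orthogonal, so
\[
|\sigma|^2=4|Fv|^2-\Psi^2=|Aq|^2-(q^TAq)^2.
\]
This gives (ii).
Item (iii) follows from $fI\preceq F\preceq I$, $F^2\succeq fF$, and $\partial_t\Psi=-2v^T\dot Gv$.
The derivatives in (i) follow from \eqref{eqn:hat} with $B=QG$.
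The remaining claims hold because $\trs{QG}=1-\Psi\in[-1,1]$ and $|QGx|\le|x|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dyn}}
\begin{proof}
From \eqref{eqn:obs}, $\dot Q=R(-e_\gamma+k_Re_R)^\wedge\bar R^T$ and $\dot e_\gamma=-k_\gamma e_R$, which yield \eqref{eqn:dyn}.
Since $\sigma$ is bounded, $|\beta|$ changes at a bounded rate, and no solution escapes in either direction of time.
The vector fields $Q\mapsto\hat e_jQ$ preserve the Haar measure, and $\trs{\hat\omega}=0$.
Hence the divergence is $-k_R\trs{M}=2k_R(\Psi-1)$.
Finally,
\begin{equation}\label{eqn:Psidot}
\dot\Psi=\sigma\cdot\beta-k_R|\sigma|^2+\partial_t\Psi
\end{equation}
and $\beta\cdot\dot\beta=-k_\gamma\sigma\cdot\beta$ give \eqref{eqn:Vdot}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
\begin{proof}
By Lemma~\ref{lem:err}, $|\partial_t\Psi|\le d\Psi/c_1$ and $|\sigma|^2\ge\Psi(2c_1-\Psi)$.
Therefore,
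\begin{equation}\label{eqn:Vloc}
\dot V\le-k_R\Psi(\ell_*-\Psi).
\end{equation}
Suppose that $\Psi$ reaches $\ell$, and consider the first such time.
There $|\sigma|\ge\sigma_0=\sqrt{\ell(2c_1-\ell)}$ and $V\le V(t_0)$.
Hence \eqref{eqn:IC} gives
\[
|\beta|<\frac{k_R\ell(\ell_*-\ell)}{\sigma_0}
=k_R\sigma_0-\frac{d\ell}{c_1\sigma_0}
\le k_R|\sigma|-\frac{d\ell}{c_1|\sigma|}.
\]
By \eqref{eqn:Psidot}, $\dot\Psi<0$ at that time, which is impossible.
Thus $\Psi<\ell$ for all $t\ge t_0$.

We may now choose the quaternion with $\eta\ge\eta_0=\sqrt{1-\ell/(2c_1)}>0$, and add a cross term to $V$ as in~\cite{Gam19}.
Since $\dot v=\frac12(\eta I-\hat v)(\beta-k_R\sigma)$ and $|\sigma|\le2|v|$,
\[
\frac{d}{dt}(\beta\cdot v)\ge\frac{\eta_0}{2}|\beta|^2-(k_R+B_\Omega)|\beta||v|-2k_\gamma|v|^2.
\]
From \eqref{eqn:Vloc}, $\dot V\le-2c_1k_R(\ell_*-\ell)|v|^2$.
For a sufficiently small $\mu>0$, the function $V-\mu\beta\cdot v$ is therefore bounded above and below by positive multiples of $|v|^2+|\beta|^2$, and its derivative is at most a negative multiple of the same quantity.
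These multiples do not depend on $t_0$.
As $|z|^2=8|v|^2+|\beta|^2$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}
\begin{proof}
Replace $t$ by $k_Rt$, and divide $\beta$, $\omega$, $B_\Omega$ and $d$ by $k_R$, keeping their names.
The gains become $1$ and $\kappa=k_\gamma/k_R^2$.
Put
\[
\Lambda=\sqrt{1+\kappa},\qquad L=\sqrt{1+\kappa+B_\Omega^2}.
\]
Then \eqref{eqn:gain} reads $dL^2\le\delta$, where $\delta=c^m$.

Below, $C,C_0,C_1\ge1$ are constants that depend only on $c$ and are bounded by fixed powers of $1/c$.
The value of $C$ may change from line to line.
We choose first a small $\varepsilon>0$, set $r=\varepsilon^2$, and then choose $\delta$ small relative to $\varepsilon$.
Each of the finitely many requirements has the form $\varepsilon\le1/C$ or $\delta\le\varepsilon^4/C$.
Since $c\le\frac12$, all of them can be met with an absolute exponent $m$.

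\emph{Step 1: geometry of the error function.}
In case (a), let $u$ be a unit eigenvector of $G$ for $\lambda_3$, let $S=2uu^T-I$, and let $\cP=\{I,S\}$.
We call $Q$ \emph{low} at time $t$ if
\[
\Psi\le\max\{1,2f\}+c/2.
\]
In case (b), let $\cP=\{I\}$, and call $Q$ low if $\Psi\le1+c/2$.
Statements about $S$ concern case (a) only.
Note that $\sigma=0$ on $\cP$, and $\Psi(S)=2f$.

We claim that at low points
\begin{equation}\label{eqn:dist}
\dist(Q,\cP)\le\frac{2\pi}{c}|\sigma|.
\end{equation}
The eigenvalues of $A$ are $a_0=0$, $a_1=2f$, $a_2=2(1-\lambda_2)$ and $a_3=2(1-\lambda_1)$.
In an orthonormal eigenbasis, Lemma~\ref{lem:err}(ii) reads $|\sigma|^2=\sum_j(a_j-\Psi)^2q_j^2$.
In case (a), $a_3\ge a_2\ge\max\{1,2f\}+c$, and at least one of $a_0,a_1$ differs from $\Psi$ by $f\ge c$ or more.
Hence $|\sigma|^2\ge\frac{c^2}{4}(1-q_j^2)$ for $j=0$ or $j=1$.
In case (b), $a_1\ge1+c$, and this holds with $j=0$.
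Since $|q_0|=\cos\frac12\dist(Q,I)$ and $|q_1|=\cos\frac12\dist(Q,S)$, we obtain \eqref{eqn:dist}.

For $P\in\cP$ and $r_0=\sqrt c/2$, define the disjoint balls
\[
\cB_P=\{Q=\exp(\hat x)P\,:\,|x|\le r_0\}.
\]
By Lemma~\ref{lem:err}(i), on $\cB_P$ we have
\begin{equation}\label{eqn:ball}
|\Psi(Q)-\Psi(P)|\le|x|^2\le c/4.
\end{equation}
So the balls are low, and $|x|\le C|\sigma|$ on them.
Differentiating $\exp(\hat x)=QP$ gives
\begin{equation}\label{eqn:chart}
\dot x=J(x)\big(\beta-\sigma+\exp(\hat x)\varpi\big),\quad\hat\varpi=P\dot P,
\end{equation}
where $J$ is the inverse Jacobian of the exponential map.
It is smooth, and $J(0)=I$.
The gap in (a) gives $|\dot u|\le d/c$, so $|\varpi|\le Cd$.

\emph{Step 2: a bounded cross term.}
Fix a smooth function $\varphi$ with values in $[0,1]$, equal to one on $[0,\frac12]$ and to zero on $[\frac34,\infty)$.
Let $\xi=\varphi(|x|/r_0)x$ on the balls, and $\xi=0$ elsewhere.
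At low points,
\[
|\xi|\le C|\sigma|,\qquad|\dot\xi-\beta|\le C(|\sigma||\beta|+|\sigma|+d).
\]
For $|x|\le r_0/2$, this follows from \eqref{eqn:chart}.
At the other low points, it follows from $|\dot\xi|\le C(|\beta|+|\sigma|+d)$, because $1\le C|\sigma|$ there by \eqref{eqn:dist}.
Define
\begin{gather*}
Z=\frac{\xi\cdot\beta}{1+|\beta|^2},\qquad p=\frac{|\beta|}{\sqrt{1+|\beta|^2}},\\
N=\sqrt{L^2|\sigma|^2+p^2}.
\end{gather*}
The vector $\beta/(1+|\beta|^2)$ has norm at most $p$, and its derivative has norm at most $B_\Omega p+\kappa|\sigma|$.
Thus, at low points,
\begin{align*}
\dot Z&\ge p^2-Cp(L|\sigma|+d)-C\kappa|\sigma|^2\\
&\ge\tfrac12p^2-C_0(L^2|\sigma|^2+d^2),
\end{align*}
where we take $C_0\ge1/c$.
Let $U=V-Z/(2C_0L^2)$ and $\mu=1/(4C_0)$.
Then
\begin{equation}\label{eqn:UV}
|U-V|\le\min\{c/4,\;Cp|\sigma|/L^2\},
\end{equation}
and \eqref{eqn:Vdot} gives, at low points,
\begin{equation}\label{eqn:Udot}
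\dot U\le-\mu N^2/L^2+\partial_t\Psi+d^2.
\end{equation}
At all other points, $\dot U=\dot V\le2d$.

\emph{Step 3: a density argument.}
Call $t$ a \emph{visit} of a solution if $Q(t)$ is low and $N(t)<r$.
At a visit, $|\beta|\le2p\le2r$, and $Q$ is in the interior of one of the balls by \eqref{eqn:dist}.
We show that almost every solution has arbitrarily late visits.

Consider the density $\varrho=\exp(-KL^2U)$ with $K=3/(\mu r^2)$.
Since $U\ge|\beta|^2/(2\kappa)-c/4$, its integral over $\SO\times\Re^3$ is bounded uniformly in $t$.
Let $D(t)$ be the Jacobian determinant of the flow from an integer time $j$ to $t$.
By Liouville's formula and Lemma~\ref{lem:dyn},
\[
\frac{d}{dt}\log(\varrho D)=2(\Psi-1)-KL^2\dot U.
\]
At points that are not low, the right side is at least $c-2K\delta$.
At low points with $N\ge r$, it is at least $-2+3-3K\delta$ by \eqref{eqn:Udot}.
For $\delta\le c/(6K)$, both bounds are at least $c/2$.

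Let $\mathcal A_j$ be the closed set of states at time $j$ whose solutions have no visit in $[j,\infty)$.
A change of variables gives
\[
\int_{\SO\times\Re^3}\varrho(t,\cdot)\ge e^{c(t-j)/2}\int_{\mathcal A_j}\varrho(j,\cdot)
\]
for all $t\ge j$, so $\mathcal A_j$ is null.
The flow maps and their inverses preserve null sets, and the assertion follows by taking the union over $j$.

We require $\delta\le c^2/2$ and $r\le c/4$.
Then Theorem~\ref{thm:local} applies with $c_1=c$, and \eqref{eqn:IC2} holds at any visit in $\cB_I$.
Such a visit therefore implies exponential convergence.
Also, a solution converges if and only if it enters the open set \eqref{eqn:IC2}.
Hence the convergent initial states form an open set, and their convergence is exponential.
This completes the proof in case (b).

\emph{Step 4: confinement near the saddle.}
In case (a), consider a solution that has arbitrarily late visits but does not converge.
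All of its visits are in $\cB_S$.
We show that, for all sufficiently large $t$,
\begin{equation}\label{eqn:trap}
Q\in\cB_S,\qquad\Lambda|x|+|\beta|\le C\varepsilon.
\end{equation}

Let $\cF=\Psi-2f$ and $\cE=U-2f\ge-3$.
Since $2\dot f=-2u^T\dot Gu=-\trs{\dot GS}$, we have $\partial_t\cF=-\trs{\dot G(Q-S)}$.
Thus $|\partial_t\cF|\le3d$ everywhere, and $|\partial_t\cF|\le Cd|\sigma|$ in $\cB_S$.
Along the solution,
\begin{equation}\label{eqn:Edot}
\dot\cE\le-\frac{\mu N^2}{2L^2}\quad\text{if $Q$ is low and $N\ge r/L$.}
\end{equation}
To see this, we bound the remainder $\partial_t\cF+d^2$ that comes from \eqref{eqn:Udot}.
In $\cB_S$, we have $d\le(\delta/r)N/L$ and $|\sigma|\le N/L$, so it is at most $C(\delta/r)N^2/L^2$.
Outside $\cB_S$ there are no visits, so $N\ge r$, and it is at most $4d\le4(\delta/r^2)N^2/L^2$.
Both are absorbed for small $\delta$.

At a visit, \eqref{eqn:ball}, \eqref{eqn:UV} and $\kappa\le L^2$ give
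\begin{equation}\label{eqn:Evisit}
|\cE|\le CN^2/\kappa.
\end{equation}
Fix a visit $t_1$.
By \eqref{eqn:Edot} and \eqref{eqn:Evisit}, as long as $Q$ remains low after $t_1$,
\begin{equation}\label{eqn:Ebound}
\cE\le Cr^2/\kappa.
\end{equation}

Next, we construct a closed unbounded set $\cT\subset[t_1,\infty)$ with three properties:
\begin{enumerate}\renewcommand{\labelenumi}{(T\arabic{enumi})}
\item $Q\in\cB_S$ and $\Lambda|\sigma|\le C\varepsilon$ at the times in $\cT$;
\item $\int\Lambda^4|\sigma|^2dt\le C\varepsilon^2$ over each gap of $\cT$, that is, over each bounded component of $\Re\setminus\cT$;
\item $|\beta|\le C(\varepsilon+\Lambda|\sigma|)$ whenever $t\ge t_1$ and $Q\in\cB_S$.
\end{enumerate}

First, suppose $\kappa\ge\varepsilon^2$.
By \eqref{eqn:UV} and \eqref{eqn:Ebound}, $\cF\le c/4+C\varepsilon^2<c/2$ while $Q$ is low, so $Q$ stays low for all $t\ge t_1$.
Let $\cT=\{t\ge t_1:N\le r/L\}$.
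It is unbounded by \eqref{eqn:Edot}, because $\cE$ is bounded below.
Its elements are visits, and (T1) holds.
Since $\varepsilon^2\Lambda^2\le2\kappa$, \eqref{eqn:Evisit} gives
\[
|\cE|\le\frac{C\varepsilon^4}{\kappa L^2}\le\frac{C\varepsilon^2}{\Lambda^4}\quad\text{on }\cT.
\]
Integrating \eqref{eqn:Edot} over a gap and using $|\sigma|\le N/L$ yields (T2).
In $\cB_S$, by \eqref{eqn:ball}, \eqref{eqn:UV} and \eqref{eqn:Ebound},
\begin{align*}
|\beta|^2&=2\kappa(\cE-\cF+V-U)\\
&\le C(r^2+\kappa|\sigma|^2+|\sigma||\beta|),
\end{align*}
which implies (T3).

Second, suppose $\kappa<\varepsilon^2$, so that $\Lambda^2\le2$.
While $Q$ is low, \eqref{eqn:Ebound} gives $|\beta|^2\le2\kappa(\cE+3)\le C_1^2\varepsilon^2$.
With $3\delta\le\varepsilon^2$, \eqref{eqn:Psidot} then shows that
\begin{equation}\label{eqn:Fdot}
\dot\cF\le-\tfrac14|\sigma|^2\quad\text{if }|\sigma|\ge2C_1\varepsilon.
\end{equation}
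For small $\varepsilon$, \eqref{eqn:dist} places every low point with $|\sigma|\le2C_1\varepsilon$ in one of the balls.
We have $|\cF|\le c/4$ in $\cB_S$, and $\cF<-c$ in $\cB_I$.
Hence $\dot\cF<0$ on the levels $\cF=c/3$ and $\cF=-c$.
The first level keeps $Q$ low for all $t\ge t_1$, which proves (T3).
The second level cannot be crossed upward, so the solution never enters $\cB_I$ after $t_1$, since it has later visits in $\cB_S$.
Let $\cT=\{t\ge t_1:|\sigma|\le2C_1\varepsilon\}$.
This set contains all visits after $t_1$, and it satisfies (T1).
On $\cT$ we have $|\cF|\le C\varepsilon^2$, so integrating \eqref{eqn:Fdot} over a gap yields (T2).

It remains to deduce \eqref{eqn:trap} from (T1)--(T3).
Let $y=\Lambda^2|\sigma|^2$.
When $Q\in\cB_S$ and $y\ge\varepsilon^2$, Lemma~\ref{lem:err}(i), (T3) and $d\le\varepsilon$ give
\[
|\dot\sigma|\le C(|\beta|+|\sigma|+d)\le C\Lambda|\sigma|,
\]
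and hence $\dot y\le C\Lambda^4|\sigma|^2$.
By (T1) and (T2), $y\le C\varepsilon^2$ on each gap for as long as $Q$ stays in $\cB_S$.
Then $\Lambda|x|\le C\varepsilon<r_0$, so $Q$ cannot reach the boundary of $\cB_S$.
Together with (T3), this proves \eqref{eqn:trap} for $t\ge\min\cT$.

\emph{Step 5: the confined solutions form a null set.}
Let $H(t)$ be the value of $M$ at $S$.
It is symmetric, with the eigenvalues $\lambda_3-\lambda_2$, $\lambda_3-\lambda_1$ and $-f$, the last of which belongs to $u$.
Their moduli lie in $[c,1]$, and $\|\dot H\|\le Cd$.
In $\cB_S$, write \eqref{eqn:chart} and \eqref{eqn:dyn} as
\[
\dot x=\beta-Hx+n_1,\qquad\dot\beta=\omega\times\beta-\kappa(Hx+n_2).
\]
Here $n_2=\sigma-Hx$ does not depend on $\beta$, and
\begin{gather*}
\|\partial_xn_1\|\le C(|x|+|\beta|+d),\\
\|\partial_\beta n_1\|+\|\partial_xn_2\|\le C|x|.
\end{gather*}

Take two solutions that satisfy \eqref{eqn:trap} for all $t\ge j$, and denote their differences by $\Delta$.
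The set \eqref{eqn:trap} is convex in $(x,\beta)$, so
\[
|\Delta n_1|\le C\varepsilon\Big(|\Delta x|+\frac{|\Delta\beta|}{\Lambda}\Big),\quad
|\Delta n_2|\le\frac{C\varepsilon}{\Lambda}|\Delta x|.
\]
The form $W=\frac12\Delta x^TH\Delta x+|\Delta\beta|^2/(2\kappa)$ satisfies
\begin{align*}
\dot W={}&-|H\Delta x|^2+\tfrac12\Delta x^T\dot H\Delta x\\
&+H\Delta x\cdot\Delta n_1-\Delta\beta\cdot\Delta n_2.
\end{align*}
If $W<0$, then $|\Delta\beta|\le\Lambda|\Delta x|$ and $-W\le\frac12|\Delta x|^2$.
For small $\varepsilon$, it follows that
\[
\dot W\le-(c^2-C\varepsilon)|\Delta x|^2\le-\tfrac12c^2|\Delta x|^2\le c^2W.
\]
Thus $W(j)<0$ would imply $W\to-\infty$, which contradicts \eqref{eqn:trap}.

Two distinct states that differ by a multiple of $(u(j),0)$ have $W(j)<0$.
Hence the closed set of states at time $j$ whose solutions satisfy \eqref{eqn:trap} on $[j,\infty)$ meets each line in that direction at most once.
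It is null by Fubini's theorem.
Taking the union over integers $j$ and combining with Steps 3 and 4 completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lock}}
\begin{proof}
Write $k=k_R$ and $\kappa=k_\gamma$.
We identify the plane normal to $e_3$ with $\mathbb C$, and denote conjugation by $^*$.

\emph{Step 1: the reference directions.}
For $s_j=(\cos\theta_j,\sin\theta_j,0)$ and real $\zeta$, the relation
\begin{equation}\label{eqn:Gz}
G=\tfrac12\diag(1+\zeta,1-\zeta,0)
\end{equation}
is equivalent to $\sum_jw_je^{2i\theta_j}=\zeta$.
This equation has a smooth solution $\theta_j(\zeta)$ near $\zeta=0$.
Indeed, let $l$ be the first index with $w_1+\cdots+w_l>\frac12$.
The groups $\{j<l\}$, $\{l\}$ and $\{j>l\}$ each have total weight at most $\frac12$, and we use one angle per group.
If one total equals $\frac12$, merge the other two groups and take $e^{2i\theta}=\zeta\pm i\sqrt{1-\zeta^2}$.
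Otherwise, the totals are the sides of a nondegenerate triangle.
This triangle solves the equation at $\zeta=0$, and the implicit function theorem applies because its sides are not parallel.

Consequently, we can fix $a>0$ such that $|\dot s_j|\le d$, $\|\dot G\|\le d$ and $\lambda_2\ge c$ whenever $|\dot\zeta|\le3a$ and $|\zeta|$ is sufficiently small.

\emph{Step 2: the motion of the body.}
Let $R=\exp(\phi(t)\hat e_3)$, where $\dot\phi$ is smooth and $T$-periodic, $\phi(0)=0$, and $\phi(T)=\pi$.
The equation $\dot\chi=i\dot\phi\chi+1$ has the $T$-periodic solution
\[
\chi(t)=e^{i\phi(t)}\Big(\int_0^te^{-i\phi}ds-\frac12\int_0^Te^{-i\phi}ds\Big).
\]
The integral of $\operatorname{Im}\chi$ over a period equals
\[
\cI=\int_0^T\!\!\int_0^t\sin(\phi(t)-\phi(s))\,ds\,dt.
\]
We choose $\phi$ so that $|\dot\phi|\le B_\Omega$ and
\begin{equation}\label{eqn:I}
-2aT/\kappa<\cI<0.
\end{equation}
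For $T=1$, the function $\phi_0(t)=\pi t$ gives $\cI=1/\pi$.
Let $\phi_1$ be the sum of $-\pi t$ and a smooth step of height $2\pi$ near $t=\frac12$.
Its value of $\cI$ tends to $-1/\pi$ as the step narrows, so we can fix $\phi_1$ with $\cI<0$.
Take $T$ so large that $|\dot\phi_0|,|\dot\phi_1|\le B_\Omega T$, and consider the convex combinations of $\phi_0(t/T)$ and $\phi_1(t/T)$.
Along this family $\cI$ is continuous and changes sign, so one member satisfies \eqref{eqn:I}.

\emph{Step 3: an exact periodic solution.}
Let $\nu$ be a large multiple of $2\pi/T$, and put $\epsilon=1/\nu$ and $\tau=\nu t$.
All other parameters are now fixed.
Define
\begin{gather*}
g=\epsilon^2a\big(\tfrac12\epsilon\kappa\cos\tau-k\sin\tau\big),\qquad
\vartheta=\tau+g\sin\tau,\\
b=\nu+\tfrac12\epsilon^2a\kappa\cos2\tau.
\end{gather*}
With $\operatorname{sinc}s=(\sin s)/s$, we have $\sin\vartheta=\Gamma\sin\tau$, where
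\[
\Gamma=\cos(g\sin\tau)+g\cos\tau\operatorname{sinc}(g\sin\tau).
\]
This function is smooth, and both $\Gamma-1$ and $d\Gamma/d\tau$ are $O(\epsilon^2)$.
Choose $\zeta=2\epsilon a\cos\tau/\Gamma$.
For large $\nu$, it meets the requirements of Step 1.
Since $\zeta\sin\vartheta=\epsilon a\sin2\tau$, differentiation gives
\begin{equation}\label{eqn:pll}
\dot\vartheta=b-k\zeta\sin\vartheta,\qquad\dot b=-\kappa\zeta\sin\vartheta.
\end{equation}

Consider the half turn $Q_0=\exp(\vartheta\hat e_3)\diag(1,-1,-1)$.
By \eqref{eqn:Gz}, $Q_0G$ annihilates $e_3$, and it acts on the plane by $x_\perp\mapsto\frac12e^{i\vartheta}(x_\perp^*+\zeta x_\perp)$.
Thus, at $Q_0$,
\begin{gather*}
\sigma=\zeta\sin\vartheta\,e_3,\qquad Me_3=\zeta\cos\vartheta\,e_3,\\
Mx_\perp=\tfrac12(\zeta e^{-i\vartheta}x_\perp-e^{i\vartheta}x_\perp^*).
\end{gather*}
By \eqref{eqn:pll}, $(Q_0,be_3)$ is a $T$-periodic solution of \eqref{eqn:dyn}.
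With $Q=\exp(\hat x)Q_0$ and $\beta=be_3+y$, the linearization about it is
\begin{equation}\label{eqn:lin}
\begin{aligned}
\dot x&=\dot\vartheta\,e_3\times x+y-kMx,\\
\dot y&=\dot\phi\,e_3\times y-\kappa Mx.
\end{aligned}
\end{equation}
It splits into an axial part and a planar part.
It suffices to show that the multipliers of both lie in the open unit disk.

We use the following averaging fact.
Suppose that the coefficient matrix of a linear system is $A_0(t)+O(\epsilon)$, with $A_0$ smooth and independent of $\nu$.
Then deleting a term of size $O(\epsilon^2)$, or a term $\epsilon A_1(t)\cos j\tau$ or $\epsilon A_1(t)\sin j\tau$ with $j\ge1$ and a fixed smooth $A_1$, changes the transition matrix over $[0,T]$ by $O(\epsilon^2)$.
This follows from variation of constants about $A_0$ and one integration by parts.

\emph{Step 4: the axial part.}
Since $\zeta\cos\vartheta=\epsilon a(1+\cos2\tau)+O(\epsilon^2)$, the axial monodromy matrix is
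\[
\Phi=\exp\left(T\begin{bmatrix}-\epsilon ak&1\\-\epsilon a\kappa&0\end{bmatrix}\right)+O(\epsilon^2).
\]
Hence $\det\Phi=1-\epsilon akT+O(\epsilon^2)$, $\det(I-\Phi)=\epsilon a\kappa T^2+o(\epsilon)$, and $\det(I+\Phi)\to4$.
For small $\epsilon$, these give $|\det\Phi|<1$ and $\det(I\pm\Phi)>0$, so both multipliers are in the open unit disk.

\emph{Step 5: the planar part.}
In the variables $X=e^{i\vartheta}x_\perp^*$ and $Y=y_\perp$, \eqref{eqn:lin} becomes
\begin{align*}
\dot X&=e^{i\vartheta}\big(Y^*+\tfrac k2X^*-\tfrac k2\zeta X\big),\\
\dot Y&=i\dot\phi Y+\tfrac\kappa2(X-\zeta X^*).
\end{align*}
Let $E=e^{i\tau}$, so that $e^{i\vartheta}=E+O(\epsilon^2)$ and $\zeta=\epsilon a(E+E^*)+O(\epsilon^2)$.
The $T$-periodic substitution $\tilde X=X+i\epsilon E(Y^*+\frac k2X^*)$ is invertible for small $\epsilon$.
Up to coefficients of size $O(\epsilon^2)$, it gives
\begin{align*}
\dot{\tilde X}={}&\tfrac{\epsilon k}{2}\big[iY+(\tfrac{ik}{2}-a)\tilde X\big]\\
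&-\tfrac{\epsilon ka}{2}E^2\tilde X+i\epsilon E\big(\tfrac\kappa2\tilde X^*-i\dot\phi Y^*\big),\\
\dot Y={}&i\dot\phi Y+\tfrac\kappa2\tilde X\\
&-\tfrac{\epsilon\kappa}{2}\big[iE(Y^*+\tfrac k2\tilde X^*)+a(E+E^*)\tilde X^*\big].
\end{align*}
By the averaging fact, we may delete the second line of each equation.
With $\tilde Y=Y-\frac\kappa2\chi\tilde X$, the remaining system is
\begin{align*}
\dot{\tilde X}&=\tfrac{\epsilon k}{2}\big[(\tfrac{i\kappa}{2}\chi+\tfrac{ik}{2}-a)\tilde X+i\tilde Y\big],\\
\dot{\tilde Y}&=i\dot\phi\tilde Y-\tfrac\kappa2\chi\dot{\tilde X}.
\end{align*}
It is complex-linear, and its monodromy matrix is $\diag(1,-1)+O(\epsilon)$.
To first order in $\epsilon$, the diagonal entries are determined by the diagonal coefficients.
Their moduli are
\[
1-\frac{\epsilon k}{2}\Big(aT+\frac\kappa2\cI\Big)+O(\epsilon^2),\quad
1+\frac{\epsilon k\kappa}{4}\cI+O(\epsilon^2).
\]
Since $1$ and $-1$ are distinct, a similarity $I+O(\epsilon)$ reduces the off-diagonal entries to $O(\epsilon^2)$, and it changes the diagonal entries by $O(\epsilon^2)$.
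The deleted terms add a real-linear map of norm $O(\epsilon^2)$.
By \eqref{eqn:I}, the planar monodromy map therefore has operator norm less than one in these coordinates, for all sufficiently large $\nu$.
Exponential stability of $(Q_0,be_3)$ follows by linearization.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}
\begin{proof}
Scale time so that $k_R=1$ and the bias gain is $\kappa=k_\gamma/k_R^2$.
The given attitude error is $Q=\exp(2t\hat e_3)\diag(1,-1,-1)$.
It has $\sigma=0$, so it solves \eqref{eqn:dyn} with $\beta=2e_3$.
The linearization has the form \eqref{eqn:lin} with $\dot\vartheta=2$ and $\dot\phi=0$.
In the frame that rotates with the references, it reads
\[
\dot x=e_3\times x+y-Hx,\qquad\dot y=-e_3\times y-\kappa Hx,
\]
where $H=\diag(-w_2,w_1,h)$.
The axial characteristic polynomial $s^2+hs+\kappa h$ is Hurwitz.
With $g=w_1w_2<\frac14$, the planar one is
\[
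(s^2+1)^2+h(s^2+1)(s+\kappa)-g\big((s+\kappa)^2+1\big).
\]
Writing it as $s^4+a_3s^3+a_2s^2+a_1s+a_0$, we have
\begin{gather*}
a_3=h,\qquad a_2=2+h\kappa-g,\\
a_1=h-2g\kappa,\qquad a_0=1+h\kappa-g-g\kappa^2.
\end{gather*}
These are positive for $0<\kappa<2gh$.
Using $h^2+4g=1$,
\[
a_1a_2a_3-a_1^2-a_3^2a_0=g\kappa(2gh-\kappa)>0.
\]
The Routh--Hurwitz criterion gives exponential stability.
\end{proof}

\end{document}
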